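\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Seq}{\N^{\infty}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\dimh}{\dim_{\mathrm{H}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dimr}{\dim_{\cR}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{example}[theorem]{Example}
\newenvironment{definition}{\par\medskip\noindent{\bf Definition.}}{\par\medskip}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\hfill$\Box$\par\medskip}
\newenvironment{proofof}[1]{\par\noindent{\bf Proof of #1.}}{\hfill$\Box$\par\medskip}

\title{The distortion of Hausdorff dimension\\ by Borel representations of metric spaces}
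\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supergales measure dimension in a metric space by betting on sequences that name its points. We allow any Borel assignment of countably many names to each point, and prove that on a compact convex subset of a Banach space this method can recover Hausdorff dimension if and only if the set has metric order zero.

We also quantify the failure. An assignment of this kind that never underestimates dimension must overestimate it by a factor that depends on the geometry of the set. Up to an additive constant in the dimension, the optimal factor is exactly $3$ for the Hilbert cube in $\ell_2$, and exactly $1+m/\beta$ for the ball of $\beta$-H\"older functions of $m$ variables with the uniform metric ($0<\beta\le 1$). As a classical consequence, two such H\"older balls admit a Borel bijection that preserves the Hausdorff dimension of every subset if and only if they have the same ratio $m/\beta$.
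\end{abstract}

\section{Introduction}

Effective dimension began with Lutz's characterization of Hausdorff dimension in Cantor space by gales \cite{Lutz}. Mayordomo \cite{May} proposed carrying this characterization to general metric spaces. Her nice covers name each point by a sequence of sets, on which a supergale can bet. Her examples include finite-dimensional spaces of polynomials, offered with a view to function spaces. Lutz, Lutz and Mayordomo \cite{LLM} later extended the Kolmogorov complexity side of the theory to all separable metric spaces, and asked for a gale characterization in that generality.

Well-chosen names give the right dimension in many spaces. This holds for dyadic cubes in $\R^n$ and for their analogues in doubling spaces \cite{Chr}, and there is a Borel bijection from Cantor space to $[0,1]^n$ that multiplies every dimension by $n$ \cite[Proposition 4.2]{MRS}. Some particular systems of names, such as continued fractions, give a wrong dimension (see \cite{NPS}), but there the remedy is to choose other names. In an arbitrary compact space, Mendel and Naor \cite{MN} found subsets of almost full dimension that are bi-Lipschitz to ultrametric spaces. These results leave open whether every space has one system of names that is right for all of its subsets.

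We show that the familiar compact classes of functions have no such system. We let each point have countably many names, over a countable alphabet, and we only ask that they depend on the point in a Borel way. The names need not come from covers, they need not determine the point, and no continuity is required in either direction. Our main result (Theorem \ref{lower}) concerns a compact convex set $K$ with positive volume order $\omega$, an exponent that measures how fast the dimension of its small round subsets grows. If the names never underestimate the dimension of a compact set, then for every $s>0$ they assign dimension at least $(1+\omega)s$ to some compact set of dimension at most $s$.

In the other direction, every compact metric space of finite metric order $\alpha$ has Borel names that never underestimate and that turn dimension $s$ into at most $(1+\alpha)(s+\alpha)$ (Theorem \ref{upper}). The two orders agree for the Hilbert cube and for H\"older balls, so there the factor is exact. On compact convex sets they vanish together, which tells us precisely which of these sets have a supergale characterization of this kind. The obstruction is not topological: $\prod_j[0,2^{-j}]\subseteq\ell_2$ has such a characterization and $\prod_j[0,1/j]$ does not.

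We then draw two consequences. The question of \cite{LLM} has a negative answer if the characterization is to use countably many Borel names and hold relative to all oracles. In addition, the entropy exponent of a H\"older ball, a set of infinite Hausdorff dimension, is determined by its Borel structure together with the dimensions of its subsets. The closest rigidity result we know is M\'ath\'e's theorem \cite{Mat} that Hausdorff measures of different dimensions are not Borel isomorphic.

At a single scale the obstruction is known. Filtser \cite{Fil} and Vander Woude, Dixon, Pavan, Radcliffe and Vinodchandran \cite{VW} used the Brunn--Minkowski inequality to show that, in a partition of a high-dimensional space into small sets, some ball meets many of the sets. An arbitrary Borel map, however, comes with no estimate at any given scale. The main work is to extract such estimates from information about dimensions alone.

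\section{Preliminaries}

Logarithms are in base $2$ and Banach spaces are real. We write $H^s$ for Hausdorff measure and $\dimh$ for Hausdorff dimension. The same definitions apply to a pseudometric $\sigma$, and then we write $\dim_\sigma$. The total mass of a measure $\nu$ is $|\nu|$.

Let $\Seq$ be the set of infinite sequences of natural numbers. Two different sequences are at distance $2^{-n}$, where $n$ is the length of their longest common prefix. For $w\in\N^*$, the cylinder $[w]$ is the set of sequences that extend $w$. Every bounded separable ultrametric space has a bi-Lipschitz embedding in $\Seq$: number the closed balls of radius $2^{-n}$ for each $n$, and list those containing a given point. So nothing is lost by fixing this particular space of sequences.

\begin{definition}
An {\sl $s$-supergale} is a function $d:\N^*\to[0,\infty)$ with $d(w)\ge 2^{-s}\sum_{a\in\N}d(wa)$ for all $w$. It {\sl succeeds} on a sequence if it is unbounded on the prefixes of that sequence.
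\end{definition}

Lutz's characterization \cite{Lutz} remains valid for this alphabet.

\begin{property}\label{gale}
For $Z\subseteq\Seq$, $\dimh(Z)$ is the infimum of the $s$ such that some $s$-supergale succeeds on every element of $Z$.
\end{property}

\begin{proof}
If $d$ is such a supergale, the minimal strings $w$ with $d(w)\ge k$ give a cover of $Z$ with $\sum 2^{-s|w|}=O(1/k)$. Conversely, if $H^s(Z)=0$ with $s>0$, there is $W\subseteq\N^*$ with $\sum_{v\in W}2^{-s|v|}<\infty$ that contains infinitely many prefixes of each element of $Z$. For $s'>s$ use the $s'$-supergale $d(w)=2^{s'|w|}\sum_{v\in W,\,w\sqsubseteq v}2^{-s|v|}$.
\end{proof}

We use Lusin's theorem, the measurability of analytic sets and the Lusin--Novikov theorem, all found in \cite{Kec}. We also use the Brunn--Minkowski inequality \cite{Gar}: for nonempty bounded Borel sets $A,B\subseteq\R^D$,
\[\vol(A+B)^{1/D}\ge\vol(A)^{1/D}+\vol(B)^{1/D}.\]

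\section{Supergales on representations of metric spaces}

\subsection{Representations}

Let $X$ be a complete separable metric space.

\begin{definition}
A {\sl representation} of $X$ is a sequence $\cR=(f_i)_{i\ge1}$ of Borel maps $f_i:X\to\Seq$, not necessarily distinct. The sequences $f_i(x)$ are the {\sl names} of $x$. A supergale {\sl succeeds on $x$} if it succeeds on some name of $x$. For $A\subseteq X$, $\dimr(A)$ is the infimum of the $s$ such that some $s$-supergale succeeds on every point of $A$.
\end{definition}

By Property \ref{gale},
\begin{equation}\label{names}
\dimr(A)=\inf\{\dimh(Z) : \text{every point of $A$ has a name in $Z$}\}.
\end{equation}

\begin{definition}
$\cR$ is {\sl sound} if $\dimr(A)\ge\dimh(A)$ for every compact $A\subseteq X$. It is {\sl exact} if $\dimr(A)=\dimh(A)$ for every $A\subseteq X$.
\end{definition}

\begin{example}\rm
A single Borel map $f:X\to\Seq$ is a representation, and $\dimr(A)=\dimh(f(A))$. Naming a point of $\R^n$ by its half-open dyadic cubes gives an exact representation.
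\end{example}

\begin{example}\rm
Take a countable nice cover \cite{May} made of Borel sets, and consider the decreasing chains with one set from each layer. Suppose that diameters tend to $0$ along every chain, and that each point lies on at least one and at most countably many chains. Let the distance between two chains be the diameter of their last common set, truncated at $1$, or $1$ if there is none. This is a separable ultrametric space, and as in Property \ref{gale} the supergales of \cite{May} characterize its Hausdorff dimension. The Lusin--Novikov theorem enumerates the chains through a point by Borel maps, so we obtain a representation.
\end{example}

\subsection{Metric order and volume order}

Our bounds use two exponents. The first is due to Kolmogorov and Tikhomirov \cite{KT}.

\begin{definition}
For a nonempty compact metric space $X$, let $N(r)$ be the least size of an {\sl $r$-net}, that is, a subset within distance $r$ of every point. The {\sl metric order} of $X$ is
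\[\ord(X)=\limsup_{r\to0}\frac{\log\log(N(r)+1)}{\log(1/r)}.\]
\end{definition}

Let $G$ be a compact convex set of finite dimension $D\ge1$ in a Banach space. We normalize volume on its affine hull so that balls of radius $1$ have volume $1$. A subset of diameter $b$ then has volume at most $b^D$. The {\sl volume radius} of $G$ is $v(G)=\vol(G)^{1/D}$.

\begin{definition}
A sequence $(G_k)$ of such sets is {\sl round} if $\diam(G_k)\to0$ and $v(G_k)=\diam(G_k)^{1+o(1)}$. The {\sl volume order} of a compact convex set $K$ is
\[\omega(K)=\sup\ \limsup_k\frac{\log\dim(G_k)}{\log(1/\diam(G_k))},\]
where the supremum is over the round sequences in $K$. It is $0$ if $K$ is a point.
\end{definition}

Both orders are invariant under translation and scaling. The determinant argument below is of a kind familiar from the theory of widths, as in \cite{MH}.

\begin{property}\label{orders}
Let $K$ be a compact convex subset of a Banach space. Then $\omega(K)\le\ord(K)$, and if $\ord(K)>0$ then $\omega(K)>0$.
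\end{property}

\begin{proof}
If $G\subseteq K$ has dimension $D$, comparing volumes gives $N(v(G)/4)\ge2^D$. This proves the inequality.

For the second part, assume that $0\in K$ and that $K$ lies in the unit ball. Choose $x_j\in K$ at the largest possible distance $b_j$ from the span of $x_1,\dots,x_{j-1}$. The $b_j$ are nonincreasing. Suppose they decay faster than every power of $j$. Then for every $\varepsilon>0$ and all small $r$, $K$ lies within $r$ of a subspace of dimension $n\le r^{-\varepsilon}$. So $N(4r)\le(5/r)^n$ and $\ord(K)=0$. Hence, if $\ord(K)>0$, there is $p>0$ with $b_n\ge n^{-p}$ for infinitely many even $n=2m$.

Fix such an $n$. Take functionals $\lambda_i$ of norm one that vanish on $x_1,\dots,x_{i-1}$ and have $\lambda_i(x_i)=b_i$. The matrix $T=(\lambda_i(x_j))_{i,j\le n}$ is triangular, so $\det T\ge b_n^{2m}$. Its singular values are at most $n$, and therefore the $m$-th largest is at least $b_n^2/n$. On an $m$-dimensional space of vectors $a\in\R^n$ we thus have
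\[\Big\|\sum_j a_jx_j\Big\|\ge\|Ta\|_\infty\ge n^{-2p-2}\|a\|_\infty.\]
By convexity $K$ contains $\sum_j(\frac1{2n}+a_j)x_j$ whenever $\|a\|_\infty\le\frac1{2n}$. So $K$ contains an $m$-dimensional ball of radius $n^{-2p-3}/2$, and $\omega(K)\ge1/(2p+3)$.
\end{proof}

\begin{example}\label{cube}\rm
For the Hilbert cube $\{x\in\ell_2:0\le x_j\le1/j\}$ both orders equal $2$. It contains $[0,1/D]^D$, whose diameter and volume radius are comparable to $D^{-1/2}$, so $\omega\ge2$. It lies within $D^{-1/2}$ of a $D$-dimensional subspace, so $\ord\le2$.
\end{example}

\begin{example}\label{holder}\rm
For $m\ge1$ and $0<\beta\le1$, the {\sl H\"older ball} $\Lambda(m,\beta)$ consists of the functions $g:[0,1]^m\to[-1,1]$ with $|g(x)-g(y)|\le\|x-y\|_\infty^\beta$, with the uniform metric. Its metric order is $m/\beta$ \cite{KT}. For a cube $Q\subseteq[0,1]^m$ let $\psi_Q(x)=\frac12\operatorname{dist}(x,\R^m\setminus Q)^\beta$. A sum of these functions over cubes with disjoint interiors, with coefficients in $[-1,1]$, belongs to $\Lambda(m,\beta)$. Taking $k^m$ equal cubes gives a ball of dimension $k^m$ and radius $(2k)^{-\beta}/2$. So the volume order is also $m/\beta$.
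\end{example}

\begin{example}\label{banach}\rm
In an infinite-dimensional Banach space, take for each $k$ the ball of radius $1/k$ about $0$ in a subspace of dimension $2^k$. The closed convex hull of these balls is compact and has infinite volume order.
\end{example}

\subsection{A representation for spaces of finite order}

We first record what can be achieved. The random partitions used here are a variant of the exponential clustering of Miller, Peng and Xu \cite{MPX}, which Filtser \cite{Fil} used to bound the number of clusters that meet a ball. We sample them as in Kleinberg and Tardos \cite{KlT}.

\begin{theorem}\label{upper}
Let $(X,\rho)$ be a compact metric space of finite metric order $\alpha$. There is a Borel injection $f:X\to\Seq$ such that, for every $A\subseteq X$,
\[\dimh(A)\le\dimh(f(A))\le(1+\alpha)(\dimh(A)+\alpha).\]
\end{theorem}

\begin{proof}
For $n\ge1$ let $Z_n$ be a smallest $2^{-n}$-net, and let $h_n=\ln(|Z_n|+1)$. The $h_n$ are nondecreasing. For $z\in Z_n$ put
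\[\varphi_z(x)=\max\{0,\ \exp(h_n(2-2^n\rho(x,z)))-1\}.\]
Every $x$ has some $z$ with $\varphi_z(x)\ge|Z_n|$. To form a {\sl random labeling of level $n$}, draw independent uniform pairs $(z_j,a_j)\in Z_n\times[0,e^{2h_n}]$, and label $x$ with $z_j$ for the first $j$ such that $a_j<\varphi_{z_j}(x)$. Almost surely each $z$ is drawn with some $a_j<1$, and then all points are labeled. The label of $x$ is a Borel function of $x$ and lies within $2^{1-n}$ of $x$.

Let $B\ne\emptyset$ have diameter at most $r$, and let $p_z$ and $q_z$ be the infimum and supremum of $\varphi_z$ on $B$. The function $\ln(1+\varphi_z)$ is $2^nh_n$-Lipschitz and $\sum_zq_z\ge|Z_n|$, so
\[\sum_z(q_z-p_z)\le2^nh_nr\sum_z(1+q_z)\le2^{n+1}h_nr\sum_zq_z.\]
Only draws with $a_j<q_{z_j}$ can label points of $B$, and a draw with $a_j<p_{z_j}$ labels all those that remain. Thus, when $2^{n+1}h_nr<1$, the number of labels used on $B$ is stochastically dominated by a geometric variable on $\{1,2,\dots\}$ with success probability $1-2^{n+1}h_nr$.

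Choose independently a labeling $g_w$ of level $n$ for every $n$ and every $w\in Z_1\times\dots\times Z_{n-1}$. Define $f(x)=(y_1,y_2,\dots)$ by $y_n=g_{y_1\dots y_{n-1}}(x)$, identifying each $Z_n$ with a set of natural numbers. Points whose images agree on $n\ge1$ symbols are within $2^{2-n}$ of each other. So $f$ is injective with a Lipschitz inverse, which gives the first inequality.

Let $r_n=2^{-n}/(8h_n)$. A sum of geometrically many independent, identically distributed geometric variables is geometric, and the success probabilities multiply. Also
\[\prod_{j\le n}(1-2^{j+1}h_jr_n)\ge1-2^{n+2}h_nr_n=1/2.\]
So the image of a fixed set of diameter at most $r_n$ meets more than $k$ cylinders of length $n$ with probability at most $2^{-k}$. Apply this to the closed balls of radius $r_n/2$ about a smallest $(r_n/4)$-net, with
\[k_n=\lceil\log N(r_n/4)\rceil+n+1.\]
The failure probabilities, over all these balls and all $n$, add up to at most $1/2$. We can therefore fix $f$ so that, for every $n$, the image of every set of diameter at most $r_n/4$ meets at most $k_n$ cylinders of length $n$.

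Let $a>\alpha$, $s>0$ and $t=(1+a)(s+a)$. For large $n$ we have $r_{n+1}/4\ge2^{-(1+a)n}$ and $k_n\le2^{a(1+a)n}$. Given a small $b>0$, choose $n$ with $r_{n+1}/4<b\le r_n/4$. The image of a set of diameter at most $b$ is covered by $k_n$ cylinders of length $n$, and $k_n2^{-tn}\le2^{-(1+a)sn}\le b^s$. Hence $H^s(A)=0$ implies $H^t(f(A))=0$, and the second inequality follows.
\end{proof}

\section{A lower bound for all representations}

This section proves our main result.

\begin{theorem}\label{lower}
Let $K$ be a compact convex subset of a Banach space with volume order $\omega>0$, and let $\cR$ be a sound representation of $K$.
\begin{enumerate}
\item If $\omega<\infty$, then for every $s>0$ there is a compact $A\subseteq K$ with
\[\dimh(A)\le s\quad\text{and}\quad\dimr(A)\ge(1+\omega)s.\]
\item If $\omega=\infty$, there is a compact $A\subseteq K$ with $\dimh(A)=0$ and $\dimr(A)=\infty$.
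\end{enumerate}
\end{theorem}

We first prove a dichotomy that turns inequalities between dimensions into estimates at all small scales, valid on a set of positive measure. We will use it twice. Soundness will imply that the points whose names share a prefix occupy little volume. Failure of the theorem will imply that a small ball can be covered using few prefixes. A finite-dimensional argument then shows that these two estimates are incompatible.

\subsection{From dimensions to estimates at every scale}

Let $X$ be a compact metric space with a finite nonzero Borel measure $\mu$ and continuous pseudometrics $\sigma,\tau_1,\tau_2,\dots$. Fix integers $n_i\ge i$ and exponents $0<t<u$. Write
\[B_i(x,n)=\{y\in X:\tau_i(x,y)<2^{-n}\}.\]
When $n\ge n_i$ we call this a {\sl test ball}, of {\sl cost} $2^{-un}$. Let $M(E)$ be the infimum of the total costs of countable covers of $E$ by test balls.

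\begin{theorem}\label{dich}
Suppose that the $\mu$-measure of each test ball is at most its cost, and let $s_0\ge0$. At least one of the following holds.
\begin{description}
\item[(a)] There are $s>s_0$ and a Borel set $E$ with $\mu(E)>0$ such that, for all small enough $r>0$, every $F\subseteq E$ of $\sigma$-diameter at most $r$ has $M(F)\le r^s$.
\item[(b)] There is a compact set $A$ with $\dim_\sigma(A)\le s_0$ that cannot be written as $\bigcup_iA_i$ with $\dim_{\tau_i}(A_i)<t$ for all $i$.
\end{description}
\end{theorem}

The construction of $A$ is in the spirit of the mass transference principle of Beresnevich and Velani \cite{BV} and its extension to general shapes \cite{KR}. Contents taken modulo a null set, which are implicit in Claim \ref{piece}, were used in that subject by Daviaud \cite{Dav}.

\medskip
\begin{proof}
Let $\nu$ be a finite Borel measure and $l\ge0$ an integer. We say that $\nu$ is {\sl $l$-tame} if
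\[\nu(B_i(x,n))\le2^{-tn}\quad\text{for all $x$, $i$ and $n\ge\max(l,n_i)+2$.}\]
In particular $\mu$ is $0$-tame. A point $x$ is {\sl $l$-crowded} for $\nu$ if
\[\nu(B_i(x,n))>2^{-tn-t-1}\quad\text{for some $i$ and $n\ge\max(l,n_i)+1$.}\]
The set $C_l(\nu)$ of these points is open, since the measure of an open ball is a lower semicontinuous function of its center.

\begin{claim}\label{crowd}
There are constants $\varepsilon_l\to0$ such that $\mu(C_l(\nu))\le M(C_l(\nu))\le\varepsilon_l|\nu|$. Moreover, if $\nu$ is $l$-tame, $\nu'$ is $0$-tame and $\nu'(C_l(\nu))=0$, then $\nu+\nu'/2$ is $l$-tame.
\end{claim}

\begin{proofof}{Claim \ref{crowd}}
The inequality $\mu\le M$ follows from the hypothesis. Consider the points that are crowded because of a given pair $i,n$. A subset with mutual $\tau_i$-distances at least $2^{1-n}$ has disjoint balls $B_i(x,n)$, so it has at most $2^{tn+t+1}|\nu|$ elements. For a maximal such subset, the test balls $B_i(x,n-1)$ cover all these points. Only indices $i<n$ occur, so we can take
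\[\varepsilon_l=\sum_{n>l}n\,2^{tn+t+1}\,2^{-u(n-1)}.\]
For the second part, let $n\ge\max(l,n_i)+2$ and suppose $\nu'(B_i(x,n))>0$. The ball contains a point $y\notin C_l(\nu)$ and lies in $B_i(y,n-1)$. Hence its $\nu$-measure is at most $2^{-tn}/2$, and adding $\nu'/2$ respects the bound.
\end{proofof}

We will use the following {\sl exhaustion principle}. Suppose we are given a class of nonzero measures, and upper bounds on the masses of certain Borel sets which imply a bound on total mass. Then there is a countable sum of members of the class, possibly empty, that obeys the bounds and to which no member can be added without violating them. To construct it, repeatedly add a member with more than half the supremum of the masses that can currently be added. If this never stops, the added masses tend to $0$. A member that could be added to the final sum could have been added at every step, so there is none. Note that tameness bounds total mass, because $X$ is compact.

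From now on we assume that (a) fails.

\begin{claim}\label{piece}
Let $s>s_0$, $r_0>0$, and let $E$ be Borel with $\mu(E)>0$. There are a closed $\sigma$-ball $S$ of radius $r\in(0,r_0)$ and a $0$-tame measure $\nu\ll\mu$, carried by $E\cap S$, with $|\nu|=2r^s$.
\end{claim}

\begin{proofof}{Claim \ref{piece}}
Suppose not, and let $S$ have radius $r<r_0$. By exhaustion there is a $0$-tame $\nu\ll\mu$ carried by $E\cap S$ that loses tameness when any nonzero absolutely continuous measure on $E\cap S$ is added. We have $|\nu|<2r^s$, since otherwise we could scale $\nu$ down. The set $(E\cap S)\setminus C_0(\nu)$ is $\mu$-null, since Claim \ref{crowd} lets us add half the restriction of $\mu$ to it. So, after removing a null set, $E\cap S$ has $M$-value at most $2\varepsilon_0r^s$.

Remove these null sets from $E$ for all balls with center in a countable dense set and radius a power of $2$ below $r_0$. For small $r$, every set of $\sigma$-diameter at most $r$ lies in one of these balls of radius at most $4r$. Thus (a) holds with any exponent in $(s_0,s)$, a contradiction.
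\end{proofof}

We now construct decreasing compact sets $X_j$, increasing integers $l_j$, and $l_j$-tame measures $\nu_j\ll\mu$ carried by $X_j$, with $|\mu|/2<|\nu_j|\le|\mu|$. Start with $X_0=X$, $l_0=0$ and $\nu_0=\mu$.

Given stage $j$, absolute continuity lets us choose $l_{j+1}>l_j$ so that every Borel set of $\mu$-measure at most $\varepsilon_{l_{j+1}}|\mu|$ has $\nu_j$-measure less than $|\nu_j|-|\mu|/2$. Choose a finite Borel partition $\cP_j$ of $X$, refining the earlier ones, whose members have $\tau_i$-diameter less than $2^{-l_{j+1}-3}$ for every $i\le l_{j+1}$.

Let $s_{j+1}=s_0+1/(j+1)$. A {\sl piece} is an absolutely continuous measure of mass $r^{s_{j+1}}$ carried by $X_j\cap S$, where $S$ is a closed $\sigma$-ball of radius $r\in(0,1/(j+1))$. Apply exhaustion to obtain a sum of pieces $\nu$, subject to the bounds
\[\nu\text{ is $l_{j+1}$-tame},\qquad\nu(P)\le\nu_j(P)\quad(P\in\cP_j).\]
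Let $C=C_{l_{j+1}}(\nu)$. If $\nu(P)<\nu_j(P)$, then $(P\cap X_j)\setminus C$ is $\mu$-null. Otherwise we could apply Claim \ref{piece} to this set, with $r_0$ so small that $r_0^{s_{j+1}}<\nu_j(P)-\nu(P)$, and by Claim \ref{crowd} half the resulting measure would be a piece that can be added. It follows that
\[|\nu|\ge|\nu_j|-\nu_j(C)>|\mu|/2.\]
Let $\nu_{j+1}$ be a finite subsum of mass greater than $|\mu|/2$, and let $X_{j+1}$ be the part of $X_j$ covered by the balls of its pieces. This completes the step.

Let $A=\bigcap_jX_j$. The balls used for $X_{j+1}$ have radii below $1/(j+1)$ and satisfy $\sum r^{s_{j+1}}\le|\mu|$, so $\dim_\sigma(A)\le s_0$. Let $\nu_\infty$ be the weak limit of a subsequence of $(\nu_j)$. It is nonzero and carried by $A$.

Fix $x$, $i$ and $n\ge n_i+2$, and choose $j$ with $l_j+2\le n\le l_{j+1}+2$. Then $i\le l_{j+1}$, so every member of $\cP_j$ that meets $B_i(x,n+1)$ lies in $B_i(x,n)$. Since the partitions are nested, $\nu_k(P)\le\nu_j(P)$ for $k\ge j$ and $P\in\cP_j$. Therefore
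\[\nu_k(B_i(x,n+1))\le\nu_j(B_i(x,n))\le2^{-tn}\qquad(k\ge j).\]
The ball is open, so $\nu_\infty$ obeys the same bound. Hence every set of $\tau_i$-dimension less than $t$ is $\nu_\infty$-null, and (b) holds.
\end{proof}

\subsection{Several partitions of a convex body}

For one partition, the next property is essentially the Brunn--Minkowski bound of \cite{Fil,VW}. As a point may have many names, we need nearby points that are separated by several partitions at once.

\begin{property}\label{sep}
Let $G$ be a compact convex set of dimension $D\ge1$ and diameter $\Delta$ in a normed space, and let $E\subseteq G$ be Borel with $\vol(E)\ge\delta\vol(G)>0$. Let $\cP_1,\dots,\cP_I$ be countable Borel partitions of $E$ into sets of volume at most $3^{-D}\vol(G)$. Suppose that $0<\eta\le1$, that $q\ge\max(I,1)$ is an integer, and that
\[q^{3^I}\le2^{-I}\delta\,(1+\eta)^D.\]
Then $E$ contains $q$ points at mutual distances at most $3^I\eta\Delta$, no two of which lie in the same member of any $\cP_i$.
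\end{property}

\begin{proof}
We use induction on $I$. For $I=0$ it is enough that $E$ is an infinite subset of a compact set.

Let $I\ge1$. Call a subset of $E$ {\sl good} if it has diameter at most $3^{I-1}\eta\Delta$ and no two of its points share a member of any of $\cP_1,\dots,\cP_{I-1}$. Let $F$ be the union of the good sets of size $q^2$ that lie in a single member of $\cP_I$. This set is analytic, hence measurable. So $E\setminus F$ or $F$ contains a Borel set $E_1$ of volume at least $\frac\delta2\vol(G)$.

Suppose $E_1\subseteq E\setminus F$. The induction hypothesis, with $q^3$ and $\delta/2$, gives a good subset of $E_1$ of size $q^3$. Each member of $\cP_I$ contains fewer than $q^2$ of its points, so we can select $q$ of them in different members.

Suppose instead that $E_1\subseteq F$. For each nonempty $Q=P\cap E_1$ with $P\in\cP_I$, the Brunn--Minkowski inequality gives
\[\vol(Q+\eta G)\ge\big(\vol(Q)^{1/D}+\eta\vol(G)^{1/D}\big)^D\ge(1+3\eta)^D\vol(Q).\]
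All the sets $Q+\eta G$ lie in $(1+\eta)G$, and $1+3\eta\ge(1+\eta)^2$. By averaging, some point $y$ belongs to at least $\frac\delta2(1+\eta)^D\ge q$ of them. So $y-\eta G$ contains points $x_1,\dots,x_q\in F$ from different members of $\cP_I$.

Each $x_j$ belongs to a good set $S_j$ of size $q^2$ inside its member of $\cP_I$. Choose $y_j\in S_j$ one at a time, so that $y_j$ shares no member of $\cP_1,\dots,\cP_{I-1}$ with an earlier choice. This excludes at most $(q-1)(I-1)<q^2$ points of $S_j$. The resulting points are separated by all $I$ partitions, and their distances are at most $(2\cdot3^{I-1}+1)\eta\Delta\le3^I\eta\Delta$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proofof}{Theorem \ref{lower}}
Let $\cR=(f_i)$. Fix $0<\gamma<1$ and $0<t<u$, and put $s_0=u/(\gamma(1+\omega))$, which is $0$ when $\omega=\infty$. We will find a compact $A\subseteq K$ with
\begin{equation}\label{goal}
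\dimh(A)\le s_0,\qquad\dimr(A)\ge t.
\end{equation}
This suffices. Indeed, fix $x_0\in K$ and apply (\ref{goal}) in each of the sets $x_0+(K-x_0)/j$, which have the same volume order. If $\omega<\infty$, use $\gamma_j\to1$, $u_j=\gamma_j(1+\omega)s$ and $t_j=\gamma_ju_j$. If $\omega=\infty$, use $t_j\to\infty$. The union of the resulting sets with $\{x_0\}$ is compact and has the required dimensions.

\medskip\noindent{\sl The measure.}
By diagonalization there is a round sequence $(G_k)_{k\ge1}$ in $K$ along which the quotient defining $\omega$ converges to $\omega$, and we may assume $\diam(G_k)\le2^{-k^2}$. Let $\xi_k$ be independent and uniformly distributed on $G_k$, and let $\mu$ be the law of $\sum_k2^{-k}\xi_k\in K$.

Given all the variables except $\xi_k$, this sum is uniform on a translate of $2^{-k}G_k$, which we call a {\sl $k$-slice}. Write $D$, $\Delta$ and $v$ for the dimension, diameter and volume radius of the $k$-slices. As $k\to\infty$,
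\begin{equation}\label{slice}
\Delta\to0,\qquad v=\Delta^{1+o(1)},\qquad\frac{\log D}{\log(1/\Delta)}\to\omega,\qquad D\to\infty.
\end{equation}
Let $\ell(F)$ be the infimum of $\sum_j\diam(U_j)$ over countable covers of $F$. For a Borel set $F$ and a $k$-slice $G$,
\begin{equation}\label{volume}
\vol(F\cap G)\le\ell(F)^D,\qquad\text{and hence}\qquad\mu(F)\le(\ell(F)/v)^D.
\end{equation}
Since $k$ is arbitrary, for every $p>0$ we have
\begin{equation}\label{small}
\mu(F)\le\ell(F)^p\quad\text{whenever $\ell(F)$ is small enough.}
\end{equation}

By Lusin's theorem there is a compact $K_0\subseteq K$ with $\mu(K_0)>1/2$ on which all the $f_i$ are continuous. Let $\tau_i(x,y)$ be the distance between $f_i(x)$ and $f_i(y)$. This is a continuous pseudometric on $K_0$, and $\dim_{\tau_i}(A)=\dimh(f_i(A))$.

\begin{claim}\label{cells}
There are a compact $X\subseteq K_0$ with $\mu(X)>0$ and integers $n_i\ge2^i$ such that
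\[\ell(X\cap f_i^{-1}[w])\le2^{-\gamma|w|}\quad\text{whenever }|w|>n_i.\]
\end{claim}

\begin{proofof}{Claim \ref{cells}}
Fix $i$ and a compact $Y\subseteq K_0$ of positive measure. Apply Theorem \ref{dich} on $Y$, with $\tau_i$ in the role of $\sigma$ and the norm metric in the role of all the other pseudometrics. Use the exponents $\gamma<(1+\gamma)/2<1$ in the roles of $s_0,t,u$. By (\ref{small}) the hypothesis holds once the thresholds for test balls are large enough.

Alternative (b) is impossible, because soundness and (\ref{names}) give $\dimh(A)\le\dimh(f_i(A))$ for compact $A$. So (a) holds, and $Y$ contains a Borel set $E$ of positive measure with
\[\sup_{|w|=n}\ell(E\cap f_i^{-1}[w])=o(2^{-\gamma n}).\]
As $Y$ was arbitrary, countably many sets with this property cover almost all of $K_0$. The property is preserved by finite unions, so it holds for some $E_i\subseteq K_0$ with $\mu(K_0\setminus E_i)<2^{-i-2}$. Take for $X$ a compact subset of $\bigcap_iE_i$ of positive measure.
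\end{proofof}

Call $X\cap f_i^{-1}[w]$, for $|w|>n_i$, a {\sl cell} of index $i$ and length $|w|$. By (\ref{small}) we can increase the $n_i$ so that every cell has measure at most $2^{-u|w|}$. Now apply Theorem \ref{dich} on $X$, with the norm metric as $\sigma$ and with our $\tau_i,n_i,s_0,t,u$. The test ball $B_i(x,n)$ is a cell of length $n+1$, so the hypothesis holds. By (\ref{names}), alternative (b) gives (\ref{goal}). It remains to refute (a).

\medskip\noindent{\sl Passing to a slice.}
Suppose that (a) holds with a set $E\subseteq X$ and an exponent $s>s_0$. Put $\delta=\mu(E)$ and $\kappa=\gamma s/u$. Since $s>s_0$ and $\omega>0$, we can fix $\theta$ with
\[\max(1,1/\kappa)<\theta<1+\omega.\]
For each $k$, Fubini's theorem gives a $k$-slice $G$ with $\vol(E\cap G)\ge\delta v^D$. Let $r=\Delta^\theta$. All the estimates below are for large enough $k$.

Let $Y$ be a maximal $r$-separated subset of $G$. Comparing volumes, $|Y|\le(3\Delta/r)^D\le r^{-D}$. By (a), for each $y\in Y$ the points of $E$ within distance $2r$ of $y$ have a countable cover $\mathcal U_y$ by cells whose lengths satisfy
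\begin{equation}\label{cost}
\sum_{\mathcal U_y}2^{-u|w|}\le(4r)^s\le1.
\end{equation}

\medskip\noindent{\sl Discarding long cells.}
Let $L=(3/\gamma)\log(1/r)$, and call a cell {\sl long} if $|w|\ge L$ and {\sl short} otherwise. By (\ref{volume}) and Claim \ref{cells}, a long cell meets $G$ in volume at most
\[2^{-\gamma|w|D}\le2^{-u|w|}\,r^{3(D-u/\gamma)}.\]
By (\ref{cost}), the long cells of all the covers $\mathcal U_y$ together meet $G$ in volume at most
\[r^{-D}r^{3(D-u/\gamma)}\le r^D\le\tfrac\delta2v^D,\]
where the last step uses $\theta>1$ and (\ref{slice}). Remove these cells from $E\cap G$. What remains is a Borel set $E'$ with $\vol(E')\ge\frac\delta2\vol(G)$.

By (\ref{cost}), each $\mathcal U_y$ has at most $2^{uL}$ short cells. Since $n_i\ge2^i$, their indices are at most $I=\lfloor\log L\rfloor$. Note that $3^I\le L^2$.

\medskip\noindent{\sl The contradiction.}
Let $m$ be the least integer with $2^{-\gamma m}\le(4r)^\kappa$. By (\ref{cost}), every cell in every $\mathcal U_y$ has length at least $m$. For $i\le I$, let $\cP_i$ partition $E'$ according to the first $\max(m,n_i+1)$ symbols of $f_i(x)$. By (\ref{volume}) and Claim \ref{cells}, its members have volume at most
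\[(4r)^{\kappa D}\le3^{-D}v^D,\]
because $\theta\kappa>1$.

Put $\eta=3^{-I}r/\Delta$ and $q=\lfloor2^{uL}\rfloor+1$. Then $\eta\le1$ and $q\ge I$. Since $\theta-1<\omega$, (\ref{slice}) gives a constant $c>0$ such that
\[D\log(1+\eta)\ge D\eta\ge L^{-2}\Delta^{\theta-1}D\ge\Delta^{-c}.\]
On the other hand,
\[\log\big(2^{I+1}q^{3^I}/\delta\big)=O(L^3)=O(\log^3(1/\Delta)).\]
So Property \ref{sep} applies to $E'$, with $\delta/2$ in place of $\delta$. It gives $q$ points of $E'$ at mutual distances at most $r$ that are separated by every $\cP_i$.

These points lie within $2r$ of a single $y\in Y$, so they are covered by the short cells of $\mathcal U_y$. Such a cell, of index $i$, meets $E'$ inside one member of $\cP_i$, and so it contains at most one of the points. Hence $q\le2^{uL}$, which is false. This refutes (a) and proves (\ref{goal}).
\end{proofof}

\section{Consequences for classical and constructive dimension}

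We begin with the existence of exact representations and the optimal distortion.

\begin{corollary}\label{exact}
A nonempty compact convex subset of a Banach space has an exact representation if and only if its metric order is $0$. For every sound representation of an infinite-dimensional separable Banach space there is a compact set $A$ with $\dimh(A)=0$ and $\dimr(A)=\infty$.
\end{corollary}

\begin{proof}
For order $0$ use Theorem \ref{upper}. For positive order use Property \ref{orders} and Theorem \ref{lower}. For the last statement, restrict the representation to the set in Example \ref{banach}.
\end{proof}

\begin{corollary}
Let $K$ be a compact convex subset of a Banach space with $\omega(K)=\ord(K)=\alpha\in(0,\infty)$. The least $\lambda$ for which there are a representation $\cR$ and a constant $c$ with
\[\dimh(A)\le\dimr(A)\le\lambda\dimh(A)+c\qquad\text{for all }A\subseteq K\]
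is $1+\alpha$. It equals $3$ for the Hilbert cube and $1+m/\beta$ for $\Lambda(m,\beta)$.
\end{corollary}

\begin{proof}
Theorem \ref{upper} attains $1+\alpha$. Letting $s\to\infty$ in Theorem \ref{lower} excludes smaller values. The orders were computed in Examples \ref{cube} and \ref{holder}.
\end{proof}

Together, the two bounds also restrict maps whose target is not a space of sequences.

\begin{theorem}\label{rigid}
Let $K$ be a compact convex subset of a Banach space and $Y$ a compact metric space. If some Borel map $g:K\to Y$ satisfies $\dimh(g(A))=\dimh(A)$ for every compact $A\subseteq K$, then $\omega(K)\le\ord(Y)$.
\end{theorem}

\begin{proof}
We may assume $\omega(K)>0$ and $\alpha=\ord(Y)<\infty$. Let $f:Y\to\Seq$ be given by Theorem \ref{upper}. Then $f\circ g$ is a sound representation of $K$, and Theorem \ref{lower} gives $(1+\omega(K))s\le(1+\alpha)(s+\alpha)$ for all $s>0$. Let $s\to\infty$.
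\end{proof}

\begin{corollary}
Let $\beta,\beta'\in(0,1]$. There is a Borel bijection from $\Lambda(m,\beta)$ to $\Lambda(m',\beta')$ that preserves the Hausdorff dimension of every subset if and only if $m/\beta=m'/\beta'$.
\end{corollary}

\begin{proof}
For necessity, apply Theorem \ref{rigid} to the bijection and to its inverse, which is also Borel.

For sufficiency, let $a=\beta/m$ and $P=\{c\in\ell_\infty:|c_j|\le j^{-a}\text{ for all }j\ge1\}$. We give injections in both directions between $P$ and $\Lambda(m,\beta)$ which, together with their inverses, are H\"older of every exponent below $1$. Such maps preserve all Hausdorff dimensions. The Schr\"oder--Bernstein construction then gives a Borel bijection that agrees with one injection on a Borel set and with the inverse of the other on its complement. This bijection preserves all dimensions too, and $P$ depends only on $m/\beta$.

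List the dyadic points of $[0,1]^m$ as $p_1,p_2,\dots$ in order of level, where the level of $p$ is the least $l\ge0$ with $2^lp\in\mathbb Z^m$. For $p_j$ of level $l\ge1$, choose $p_j'$ of lower level within distance $2^{-l}$. Send $g\in\Lambda(m,\beta)$ to the sequence $c_j=(g(p_j)-g(p_j'))/2$, with $c_j=g(p_j)/2$ at level $0$. Since $j\le2^{(l+1)m}$, this is a Lipschitz map into $P$. If the images of $g$ and $g'$ are within $b$, telescoping gives $\|g-g'\|_\infty\le2(l+1)b+2^{1-l\beta}$ for every $l$. So the map is injective, and $\|g-g'\|_\infty=O(b\log(1/b))$ as $b\to0$.

For the other direction, choose disjoint cubes in $[0,1]^m$ with sides $(l+1)^{-2}/2$, for $l\ge0$. Divide the $l$-th into $\lceil2^{l/m}\rceil^m$ equal cubes, and assign distinct ones $Q_j$ to the indices $2^l\le j<2^{l+1}$. Send $c\in P$ to $\sum_jj^ac_j\psi_{Q_j}$, with $\psi_Q$ as in Example \ref{holder}. The distance between the images of $c$ and $c'$ is $\sup_jw_j|c_j-c_j'|$, where the weights $w_j=j^a\|\psi_{Q_j}\|_\infty$ satisfy $\varepsilon/\log^2(j+1)\le w_j\le1$ for a constant $\varepsilon>0$. If $b=\|c-c'\|_\infty>0$, it is attained at an index with $b\le2j^{-a}$. So the distance between the images is at most $b$ and at least a constant multiple of $b/\log^2(4/b)$.
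\end{proof}

Finally we return to constructive dimension. Fix an enumeration of a countable dense subset of $X$. For an oracle $B$, let $\mathrm C^B_r(x)$ be the least Kolmogorov complexity relative to $B$ of an index of a point within $2^{-r}$ of $x$, and let $\dim^B(x)=\liminf_r\mathrm C^B_r(x)/r$. The point-to-set principle for separable metric spaces \cite[Theorem 4.1]{LLM} states that
\[\dimh(A)=\min_B\,\sup_{x\in A}\dim^B(x).\]
Given a representation, let $\dim^B_{\cR}(x)$ be the infimum of the $s$ such that some $s$-supergale that is lower semicomputable relative to $B$ succeeds on $x$.

\begin{corollary}
Let $X$ be an infinite-dimensional separable Banach space, or a compact convex subset of a Banach space with positive metric order. For every representation $\cR$ of $X$ there are a point $x$ and an oracle $B$ with $\dim^B_{\cR}(x)\ne\dim^B(x)$.
\end{corollary}

\begin{proof}
Every supergale is computable relative to some oracle, and only countably many are lower semicomputable relative to a given oracle. By (\ref{names}) and the countable stability of Hausdorff dimension, it follows that $\dimr(A)=\inf_B\sup_{x\in A}\dim^B_{\cR}(x)$. If the two pointwise dimensions always agreed, the point-to-set principle would make $\cR$ exact, contrary to Corollary \ref{exact}.
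\end{proof}

\section{Further directions}

When both orders equal $\alpha$, our two bounds differ by the additive constant $\alpha(1+\alpha)$, and we have not determined the best constant. The optimal factor also remains to be found for convex sets whose two orders differ, as does a geometric description of the compact spaces with an exact representation when convexity is dropped. Our lower bound uses both measurability and the countability of the set of names. It would be interesting to have a version for individual points: is there a Lipschitz function $x$ for which no sequence $S$ satisfies $\dim^B(S)=\dim^B(x)$ for all oracles $B$?

\begin{thebibliography}{99}

\bibitem{BV} V. Beresnevich and S. Velani. A mass transference principle and the Duffin--Schaeffer conjecture for Hausdorff measures. {\em Annals of Mathematics}, 164:971--992, 2006.

\bibitem{Chr} E. K. Chrontsios Garitsis. Dimensions and metric dyadic cubes. arXiv:2501.15650, 2025.

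\bibitem{Dav} E. Daviaud. A dimensional mass transference principle for Borel probability measures and applications. Preprint, 2022.

\bibitem{Fil} A. Filtser. Scattering and sparse partitions, and their applications. arXiv:2001.04447, 2020.

\bibitem{Gar} R. J. Gardner. The Brunn--Minkowski inequality. {\em Bulletin of the American Mathematical Society}, 39:355--405, 2002.

\bibitem{Kec} A. S. Kechris. {\em Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{KlT} J. Kleinberg and \'E. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. {\em Journal of the ACM}, 49:616--639, 2002.

\bibitem{KR} H. Koivusalo and M. Rams. Mass transference principle: from balls to arbitrary shapes. {\em International Mathematics Research Notices}, 2021.

\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. {\em Uspekhi Matematicheskikh Nauk}, 14(2):3--86, 1959.

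\bibitem{Lutz} J. H. Lutz. Dimension in complexity classes. {\em SIAM Journal on Computing}, 32:1236--1259, 2003.

\bibitem{LLM} J. H. Lutz, N. Lutz, and E. Mayordomo. Extending the reach of the point-to-set principle. arXiv:2004.07798, 2020.

\bibitem{MRS} A. Marks, D. Rossegger, and T. Slaman. Hausdorff dimension and countable Borel equivalence relations. arXiv:2410.22034, 2024.

\bibitem{Mat} A. M\'ath\'e. Hausdorff measures of different dimensions are not Borel isomorphic. {\em Israel Journal of Mathematics}, 164:285--302, 2008.

\bibitem{May} E. Mayordomo. Effective Hausdorff dimension in general metric spaces. arXiv:1404.0077, 2014.

\bibitem{MN} M. Mendel and A. Naor. Ultrametric subsets with large Hausdorff dimension. {\em Inventiones Mathematicae}, 192:1--54, 2013.

\bibitem{MPX} G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In {\em Proceedings of SPAA}, 2013.

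\bibitem{MH} B. S. Mityagin and G. M. Henkin. Inequalities between $n$-diameters. In {\em Proceedings of the Seminar on Functional Analysis 7}, Voronezh, 1963.

\bibitem{NPS} S. Nandakumar, S. Pulari, and Akhil S. Point-to-set principle and constructive dimension faithfulness. arXiv:2403.08278, 2024.

\bibitem{VW} J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, and N. V. Vinodchandran. Geometry of rounding: near optimal bounds and a new neighborhood Sperner's lemma. arXiv:2304.04837, 2023.

\end{thebibliography}

\end{document}
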